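# PI control of nonlinear plants near a fold using projected dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close the constraint set of the projected anti-windup PI controller of Lorenzetti and Weiss may come to the stability limit of the plant. The plant is smooth and square, the references are constant and feasible, and the relevant equilibria are exponentially stable except at nondegenerate folds (saddle-node points). With one input, no margin is needed if the static block of the controller parametrizes the equilibria smoothly through the fold, with positive steady-state gain. Every sufficiently small controller gain then achieves all set-point changes, including those from and to the fold. With several inputs and an exact steady-state inverse, a uniform gain bound still gives local stability for interior references, but set-point changes may tip the plant. If the constraint set is shrunk by the factor $1-\delta$, the gain limit $\kappa(\delta)$ for set-point changes from steady state satisfies $\kappa(\delta)/\delta^2\to\Theta^{-2}$. The constant $\Theta\ge0$ is given by zeros of parabolic cylinder functions. It is positive if the set meets a fold at a smooth boundary point where a certain coupling is nonzero. We compute it for a synchronverter with a rectangular operating region.

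## 1 Introduction

Low-gain integral control works because the integrator is made slower than the plant. For nonlinear plants this idea goes back to Desoer and Lin (1985); see also Simpson-Porco (2021a). Anti-windup versions, in which the integrator is projected onto a convex set $U$, are studied in Lorenzetti and Weiss (2022, 2023) and Simpson-Porco (2021b). These results assume a uniform exponential decay rate for the plant. So do the gain bounds of Hauswirth et al. (2021) and the criterion of Bianchi and Dörfler (2024) for feedback optimization.

In many applications the stable operating region ends at a *fold*, where a stable and an unstable equilibrium merge. The pull-out limit of a synchronous machine is an example. The decay rate vanishes at a fold, so no fixed integrator is slower than the plant there. Lorenzetti and Weiss (2022), cited below as [LW], place the inverse $\mathcal N$ of the steady-state map after their PI controller. In their synchronverter example they keep one edge of $U$ slightly above a line which consists of folds [LW, Fig. 5]. Is such a margin necessary, and how much gain does a given margin allow?

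Our aim is to answer this for smooth square plants with nondegenerate folds and feasible constant references. The answer depends on the number of inputs.

- **One input.** Suppose that $\mathcal N$ parametrizes the equilibria smoothly through the fold, with positive steady-state gain. Then $U$ may contain the fold, and one gain bound serves all set-point changes (Theorem 4.1). This can fail if either $\mathcal N$ or the projection is removed.
- **Several inputs.** Suppose that $\mathcal N$ is the exact inverse. The linearizations at all interior references are stable under one gain bound (Proposition 4.3). However, the gain limit for set-point changes is asymptotic to $\delta^2/\Theta^2$, where $\delta$ is the margin, whenever an explicit constant $\Theta$ is positive (Theorem 4.4 and Corollary 4.5).

Related to our work is Vanspranghe et al. (2025), where projected integral control needs no gain restriction because the plant is incrementally passive. We assume no passivity. Borisevich (2026) treats a different singularity, that of the decoupling matrix in feedback linearization.

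The loss of tracking in Theorem 4.4 is a case of *rate-induced tipping*, and the critical speed of a uniformly drifting fold is found in Ashwin et al. (2012). Riccati equations such as (2.2) below, and their solution by parabolic cylinder functions, are classical in the theory of slow passage through bifurcations; see Haberman (1979), Krupa and Szmolyan (2001) and Ritchie et al. (2019). Optimal control against tipping is studied by Beekmann and Lux-Gottschalk (2026). We take the local rescaling from this literature. Our contribution is the analysis of the projected feedback loop, for all time and uniformly over all set-point changes.

The paper is organized as follows. Sect. 2 collects background material, and Sect. 3 states the problem. The main results are in Sect. 4, and Sect. 5 applies them to the synchronverter. The longer proofs are in the appendices.

## 2 Background on projections and on a Riccati equation

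**Notation.** Let $U\subset\mathbb R^p$ be closed and convex. For $u\in U$, $\Pi_U(u,\cdot)$ is the Euclidean projection onto the tangent cone of $U$ at $u$. It is nonexpansive, and it fixes every nonnegative multiple of $u'-u$ for $u'\in U$. If $U$ is an interval, then
$$(u-u')\,\Pi_U(u,w)\le (u-u')\,w\qquad\forall\,u'\in U,\tag{2.1}$$
and $\Pi_U(u,w)\ge w$ unless $u$ is the right endpoint.

The parabolic cylinder function $D_\nu$ is the solution of $D''+(\nu+\frac12-\frac{\tau^2}4)D=0$ with $D_\nu(\tau)\sim\tau^\nu e^{-\tau^2/4}$ as $\tau\to\infty$. It satisfies $(e^{-\tau^2/4}D_{\nu-1})'=-e^{-\tau^2/4}D_\nu$, and it has a positive zero if and only if $\nu>1$ (DLMF, Sects. 12.8, 12.9, 12.11). We let $\tau_\nu$ be its largest zero if $\nu>1$, and $\tau_\nu=0$ otherwise.

**Definition 2.1.** For $\alpha\in\mathbb R$ and $\beta\ge0$, let
$$\Lambda(\alpha,\beta)=\begin{cases}0&\text{if }\alpha\le\beta,\\ \sqrt\beta\;\tau_{\alpha/\beta}&\text{if }0<\beta<\alpha,\\ 2\sqrt\alpha&\text{if }0=\beta<\alpha.\end{cases}$$

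**Lemma 2.2.** *Let $\ell\ge0$ and let $H$ solve*
$$H'(s)=-(\ell+\beta s)H-H^2-\alpha,\qquad H(0)=0.\tag{2.2}$$

1. *If $\ell<\Lambda(\alpha,\beta)$, then $H\to-\infty$ in finite time.*
2. *If $\ell>\Lambda(\alpha,\beta)$, then $H$ is bounded on $[0,\infty)$, and $H(s)>-(\ell+\beta s)/2$ for all large $s$.*
3. *$\Lambda(\alpha,\beta)\le2\sqrt{\max\{\alpha-\beta/2,0\}}$, with equality if $\beta=0$.*

*Proof.* If $\alpha\le0$, then $0\le H\le\sqrt{-\alpha}$. If $\beta=0<\alpha$, the equation is autonomous. It has no equilibrium for $\ell<2\sqrt\alpha$. For $\ell>2\sqrt\alpha$, $H$ decreases to the larger equilibrium, which exceeds $-\ell/2$. This proves (1) and (2) in these cases.

Let $\alpha,\beta>0$, and put $\nu=\alpha/\beta$, $\tau=(\ell+\beta s)/\sqrt\beta$ and $\tau^0=\ell/\sqrt\beta$. Then $H=\sqrt\beta\,h$, where $h'=-\tau h-h^2-\nu$ and $h<0$ for $\tau>\tau^0$. We have $h=\varphi'/\varphi$, where
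$$\varphi''+\tau\varphi'+\nu\varphi=0,\qquad\varphi(\tau^0)=1,\quad\varphi'(\tau^0)=0.$$
The function $\Phi=e^{-\tau^2/4}D_{\nu-1}$ solves the same equation. It decreases strictly to $0$ on $[\tau_\nu,\infty)$, so it is positive there. The Wronskian is $\varphi'\Phi-\varphi\Phi'=c_0e^{-\tau^2/2}$. If $c_0\ne0$, integrating $(\varphi/\Phi)'$ gives $\varphi\sim c_0\tau^{-\nu}$.

Suppose that $\tau^0<\tau_\nu$ and that $\varphi$ stays positive. Evaluating the Wronskian at $\tau_\nu$ gives $c_0<0$, a contradiction. Thus $\varphi$ has a zero, which proves (1).

If $\tau^0>\tau_\nu$, evaluation at $\tau^0$ gives $c_0>0$, so $\varphi/\Phi$ increases and $\varphi>0$. As $\varphi$ does not decay exponentially, $h>-1$ at arbitrarily large $\tau$. For $\tau>1+\nu$, $h$ cannot cross $-1$ downwards. This proves (2).

Finally, wherever $H+(\ell+\beta s)/2$ vanishes, its derivative is at least $\ell^2/4-\alpha+\beta/2$. Hence there is no blow-up if $\ell$ exceeds the bound in (3), and (3) follows from (1). ∎

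## 3 Problem formulation

Consider the plant
$$\dot x=f_0(x,v),\qquad y=g(x),\qquad x\in\mathbb R^n,\quad v,y\in\mathbb R^p,$$
with $f_0,g\in C^\infty$. Let $U\subset\mathbb R^p$ be compact and convex with nonempty interior, and let $\mathcal U\supset U$ be open. For $\mathcal N\in C^\infty(\mathcal U;\mathbb R^p)$ put $f(x,u)=f_0(x,\mathcal N(u))$. The closed-loop system of [LW] is
$$\dot x=f(x,u_I+\tau_pke),\qquad\dot u_I=\Pi_U(u_I,ke),\qquad e=r-g(x),\tag{3.1}$$
where $k>0$ and $\tau_p\ge0$. The number $\tau_p$ is arbitrary but fixed, and stability refers to the state space $\mathbb R^n\times U$.

Carathéodory solutions of (3.1) exist and are unique. They can be continued as long as $x$ is bounded and $u_I+\tau_pke$ stays away from $\partial\mathcal U$ [LW, Proposition 3.1]. They depend continuously on the initial state (Nagurney and Zhang 1995, Theorem 2.5).

**Assumption 1.** There is $X\in C^\infty(\mathcal U;\mathbb R^n)$ with $f(X(u),u)=0$ on $\mathcal U$. The map $F=g\circ X$ satisfies $F'>0$ if $p=1$, and it is the identity if $p\ge2$.

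For $r\in F(U)$, let $u_r\in U$ be the solution of $F(u_r)=r$. Put $A(u)=\partial_xf(X(u),u)$, and let $\Gamma$ be the compact set of those $u\in U$ for which $A(u)$ is not Hurwitz.

**Assumption 2.** The set $\Gamma$ is nonempty, and each $u\in\Gamma$ is a nondegenerate fold. That is, $0$ is an algebraically simple eigenvalue of $A(u)$, the other eigenvalues have negative real parts, and the right and left null vectors $\phi$ and $\psi$ (a row) satisfy
$$\psi\,\partial_vf_0\ne0,\qquad\psi\,\partial_x^2f_0[\phi,\phi]\ne0\qquad\text{at }(X(u),\mathcal N(u)).$$

**Remark 3.1.** At a fold the steady-state input-output map is singular, but its inverse need not be. If the Jacobian of $(f_0,g)$ with respect to $(x,v)$ is invertible, the implicit function theorem gives $X$ and $\mathcal N$ locally, with $F$ the identity. For $p=1$ much less has to be known about the plant. Near a fold with input $v_*$ and $g'\phi\neq0$, the Morse lemma allows $\mathcal N(u)=v_*\pm u^2$, with a suitable sign convention for $y$.

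On a small neighbourhood $\mathcal O$ of $\Gamma$, the zero eigenvalue continues to a simple real eigenvalue $-\lambda(u)$. The conditions
$$A\phi=-\lambda\phi,\qquad\psi A=-\lambda\psi,\qquad\psi\phi=1,\qquad\psi\,\partial_x^2f[\phi,\phi]=-2\tag{3.2}$$
determine smooth functions $\phi$ and $\psi$ on $\mathcal O$. After shrinking $\mathcal O$, we extend $\lambda$ to a smooth function on $\mathcal U$ that is positive on $U\setminus\Gamma$.

**Lemma 3.2.** *Let $\xi=(F')^{-1}g'(X)\phi$. If $\mathcal O$ is small enough, then at every point of $\mathcal O$ where $\lambda=0$,*
$$X'\xi=\phi,\qquad\mathcal N'\xi=0,\qquad\lambda'\xi=2.$$
*Moreover $\Gamma\subset\partial U$. For $u\in\Gamma$ and $u'\in U$ we have $\lambda'(u)(u'-u)\ge0$, with strict inequality if $u'\in\operatorname{int}U$.*

*Proof.* The matrix $[A\ \ \partial_vf_0]$ has rank $n$, so its kernel has dimension $p$. This kernel contains the range of $(X',\mathcal N')$, which has dimension $p$ because $g'X'=F'$ is invertible. Hence $(\phi,0)$ lies in this range, and applying $g'$ shows that its preimage is $\xi$. Next,
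$$-\lambda'\xi=\psi(A'\xi)\phi=\psi\,\partial_x^2f[\phi,\phi]=-2.$$
The remaining claims hold because $\lambda'\ne0$ on $\Gamma$, where $\lambda$ attains its minimum over $U$. ∎

To introduce a margin, fix $u_c\in\operatorname{int}U$ and put
$$U_\delta=(1-\delta)U+\delta u_c,\qquad0\le\delta<1.$$
We also fix $\varepsilon_0>0$. It may be any number below a bound that depends only on the plant, $\mathcal N$, $U$ and $\tau_p$.

**Definition 3.3.** Consider (3.1) with $U_\delta$ in place of $U$. The gain $k$ is *safe for $U_\delta$* if, for all $u_0\in U_\delta$ and $r\in F(U_\delta)$, the solution starting at $(X(u_0),u_0)$ satisfies $\|x-X(u_I)\|<\varepsilon_0$ for all $t\ge0$ and converges to $(X(u_r),u_r)$. The *gain limit* is
$$\kappa(\delta)=\sup\{\bar k\ge0\mid\text{every }k\in(0,\bar k)\text{ is safe for }U_\delta\}.$$

The stability theorem of [LW] applies to each fixed $\delta>0$. Our problem is to describe what happens at $\delta=0$ and as $\delta\to0$.

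## 4 Closed-loop stability analysis

Assumptions 1 and 2 are in force throughout this section.

### 4.1 One input

**Theorem 4.1.** *Let $p=1$. There exist $k_*,\varepsilon,C>0$ such that the following holds for (3.1), for all $k\in(0,k_*]$ and all $r\in F(U)$.*

1. *If $u_0\in U$ and $\|x_0-X(u_0)\|\le\varepsilon\operatorname{dist}(u_0,\Gamma)$, then the solution starting at $(x_0,u_0)$ satisfies*
$$\|x(t)-X(u_I(t))\|\le C\big(\|x_0-X(u_0)\|+\sqrt k\,\big)\qquad\forall\,t\ge0,$$
*and $x(t)\to X(u_r)$, $u_I(t)\to u_r$, $y(t)\to r$.*
2. *The equilibrium $(X(u_r),u_r)$ is locally asymptotically stable, even if $u_r\in\Gamma$. It is locally exponentially stable if $u_r\notin\Gamma$.*

*In particular, $\kappa(0)>0$.*

For the proof see Appendix B. Note that the fold is an unstable equilibrium of the plant with constant input.

**Remark 4.2.** Neither the projection nor $\mathcal N$ can be dropped in general. Take $\tau_p=0$.

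(a) Let $\dot x=v-x^2$, $y=x$, $\mathcal N(u)=u^2$ and $U=[0,1]$. Use a classical integrator with any $k>0$, and start at $x=u_I=1$. For $r=0$ we have $x\ge1/(1+t)$, so $u_I\to-\infty$. By continuity, for small $r>0$ the trajectory enters the invariant set $\{x>r,\ u_I<-r\}$. There $u_I$ decreases, so $\liminf y>r$.

(b) Let $\dot x_1=v-x_1^2$, $\dot x_2=x_1-x_2$, $y=x_2$ and $r>0$. Without $\mathcal N$, the characteristic polynomial is $s(s+1)(s+2r)+k$. It is Hurwitz only for $k<2r(1+2r)$, a bound that vanishes at the fold. With $\mathcal N(u)=u^2$, the condition becomes $k<1+2r$.

### 4.2 Several inputs

Here $u_r=r$. We first show that linearization detects no loss of gain near $\Gamma$.

**Proposition 4.3.** *Let $p\ge2$. There exists $k_*>0$ such that $(X(r),r)$ is a locally exponentially stable equilibrium of (3.1) for all $k\in(0,k_*]$ and all $r\in\operatorname{int}U$.*

*Proof.* By Lemma A.1 in Appendix A, we may assume that $\lambda=\lambda(r)>0$ is small. The function $X'\xi-\phi$ vanishes on the regular hypersurface $\{\lambda=0\}$, so it is $O(\lambda)$. Since $\partial_uf=-AX'$, the linearized cascade of $\mathcal N$ and the plant has the transfer function
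$$\mathbf G(s)=I-\frac s{s+\lambda}\,\xi\psi X'-s\,g'(sI-A)^{-1}(I-\phi\psi)X'.$$
For $\operatorname{Re}s\ge0$ we have $(sI-A)^{-1}(I-\phi\psi)=O(1/(1+|s|))$, so $\mathbf G$ is bounded there, uniformly in $r$.

Suppose that the linearized loop has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. Then
$$sq+k(1+\tau_ps)\mathbf G(s)q=0\tag{4.1}$$
for some $q\ne0$. It follows that $s\neq0$ and $s=O(k)$. Write $q=q_0\xi+q_1$ with $\psi X'q_1=0$. Then
$$\mathbf G(s)q=q-\frac{s\,(1+O(\lambda))}{s+\lambda}\,q_0\xi+O\big(|s|(\lambda|q_0|+\|q_1\|)\big).$$
Since $|s+k(1+\tau_ps)|\ge k$, the component of (4.1) in $\ker\psi X'$ gives $q_1=O(\lambda|sq_0|)$. In particular $q_0\ne0$. The component along $\xi$ then gives
$$s^2+\lambda s+k\lambda=O(k\lambda|s|).$$
Dividing by $s$ and taking real parts yields $\lambda=O(k\lambda)$, which is false for small $k$. ∎

For $u\in\mathcal O$ and $r\in U$, define
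$$\alpha(u,r)=\psi(u)X'(u)(r-u),\qquad\beta(u,r)=\lambda'(u)(r-u).$$
When the integrator heads from $u$ to $r$, $k\alpha$ is the speed of the equilibrium along the critical mode, and $k\beta$ is the rate at which the stability margin grows. Put
$$\Theta=\sup_{u\in\Gamma,\ r\in U}\frac{\Lambda\big(\alpha(u,r),\beta(u,r)\big)}{\beta(u,u_c)}.\tag{4.2}$$
By Lemmas 2.2 and 3.2, $\Theta$ is finite. It is positive exactly when $\alpha>\beta$ somewhere on $\Gamma\times U$.

**Theorem 4.4.** *Let $p\ge2$. Then*
$$\lim_{\delta\to0^+}\frac{\kappa(\delta)}{\delta^2}=\frac1{\Theta^2},$$
*where the limit is $+\infty$ if $\Theta=0$. If $\Theta>0$, then every sufficiently small gain is unsafe for $U$ itself.*

For the proof see Appendix C. The limit depends neither on $\tau_p$ nor on $\varepsilon_0$.

**Corollary 4.5.** *Let $p\ge2$. Suppose that at some $u\in\Gamma$ the tangent cone of $U$ is a half-space, and that $\psi(u)X'(u)$ does not vanish on $\ker\lambda'(u)$. Then $\Theta>0$, so $\kappa(0)=0$ and $\kappa(\delta)\sim\delta^2/\Theta^2$.*

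*Proof.* By Lemma 3.2, the half-space is $\{q\mid\lambda'(u)q\ge0\}$. Choose $q\in\ker\lambda'(u)$ with $\psi X'q>0$. Approximating $q$ by positive multiples of vectors $r-u$, with $r\in U$, gives $\alpha(u,r)>\beta(u,r)$. ∎

**Remark 4.6.** The space $\ker\lambda'(u)$ consists of the directions along the surface of folds. Motion in these directions drags the critical mode without increasing the stability margin. For $p=1$ there are no such directions, which explains the contrast with Theorem 4.1.

## 5 Power regulation near the stability limit of a synchronverter

### 5.1 The model and its folds

We use the fourth order model of [LW, Sect. 5.1], with $\omega_n=\omega_g$. Its inputs are the torque $T_m$ and the field current $i_f$, and its outputs are the powers $P$ and $Q$. Put
$$\mu=mi_f,\qquad Z=R+j\omega_gL=|Z|e^{j\chi},\qquad M=-V^2/\bar Z.$$
Let $\vartheta$ be the power angle plus $\chi$, and let $I=Ve^{j\vartheta}/|Z|-(i_q+ji_d)$. In these variables the model reads
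$$\begin{aligned}L\dot I&=(-R+j\omega L)I+\mu\omega,\qquad\dot\vartheta=\omega-\omega_g,\\ J\dot\omega&=T_m-D_p(\omega-\omega_g)-\mu\operatorname{Re}I+\frac{\mu V}{|Z|}\cos\vartheta,\\ P+jQ&=M+VIe^{j(\chi-\vartheta)}.\end{aligned}$$

Introduce Cartesian coordinates $(a,h)$ in the output plane by $P+jQ=M+e^{2j\chi}(a-jh)$. The line $h=0$ is the one drawn in [LW, Fig. 5]; see also Lorenzetti et al. (2022). At equilibrium,
$$\omega=\omega_g,\qquad I=\frac{\mu\omega_g}{\bar Z},\qquad a+jh=\frac{V\omega_g}{|Z|}\,\mu e^{j\vartheta}.\tag{5.1}$$
Together with the torque balance, (5.1) defines smooth maps $X$ and $\mathcal N$, with $\mu>0$, near any compact convex set that avoids $M$. Thus Assumption 1 holds.

Linearizing, we find that the eigenvalues of $A$ with $\operatorname{Re}s\ge0$ are the roots there of $s\gamma(s)+h/\omega_g$, where
$$\gamma(s)=Js+D_p+\frac{\mu^2R}2\left(\frac1{Z(Ls+Z)}+\frac1{\bar Z(Ls+\bar Z)}\right).$$
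In that half-plane $\operatorname{Re}\gamma(s)\ge D_p-\mu^2/|Z|$. Assume that
$$\mu^2<D_p|Z|.\tag{5.2}$$
Then $\gamma(s)+h/(\omega_gs)$ has positive real part for $h\ge0$ and $s\ne0$. Hence $A$ is Hurwitz for $h>0$. For $h=0$ it has a simple zero eigenvalue, and the other eigenvalues are stable.

Put $\gamma_0=\gamma(0)>0$. On $h=0$, the vectors in (3.2) are
$$\phi=\frac{2\gamma_0\omega_g}a\,\frac\partial{\partial\vartheta},\qquad\psi=\frac a{2\gamma_0^2\omega_g}\Big(\gamma_0\,\mathrm d\vartheta+J\,\mathrm d\omega-\mu L\operatorname{Re}\frac{\mathrm dI}{\bar Z}\Big).$$
Since $\psi\,\partial_{T_m}f_0\ne0$, these points are nondegenerate folds. For $u=(a,0)$ and $r=(a',h')$, differentiating (5.1) and the characteristic equation gives
$$\beta=\frac{h'}{\gamma_0\omega_g},\qquad\alpha=\frac\beta2-\frac{La^2\cos2\chi}{2\gamma_0^2\omega_g^2V^2}\,(a'-a).\tag{5.3}$$

### 5.2 The gain limit

**Proposition 5.1.** *Let $\omega_gL>R$ and $U=[a_1,a_2]\times[0,h_1]$, with $a_1<a_2<0$, and assume (5.2) on $U$. Let $h_\delta$ be the distance from $U_\delta$ to the line $h=0$. Then*
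$$\kappa(\delta)\sim\frac{V^2\,h_\delta^2}{2L\,|\cos2\chi|\;a_1^2\,(a_2-a_1)}\qquad\text{as }\delta\to0.$$

*Proof.* If $u_c$ has height $h_c$, then $h_\delta=\delta h_c$. We have $\cos2\chi<0$. By (5.3) and Lemma 2.2(3), the square of the quotient in (4.2) is at most
$$\frac{2L|\cos2\chi|\,a^2\max\{a'-a,0\}}{V^2h_c^2},$$
with equality for $h'=0$. This is largest for $a=a_1$ and $a'=a_2$. Now apply Theorem 4.4. ∎

The constant involves neither the inertia $J$ nor the droop $D_p$.

The parameters in [LW] are $V=230\sqrt3$ V, $R=1.875\ \Omega$, $L=56.75$ mH, $m=3.5$ H, $D_p=3$ N·m·s and $\omega_g=100\pi$ rad/s. For these, (5.2) holds if $i_f\le2$ A, which covers the range in which [LW] checks stability numerically. With $a_1=-10$ kW, $a_2=-2$ kW and $h_1=10$ kW, the rectangle lies in the 15 kW disk used there, and
$$\kappa(\delta)\sim1.79\,(h_\delta/1\,\mathrm{kW})^2\ \mathrm s^{-1}\qquad\text{as }\delta\to0.$$

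## 6 Conclusions

Under Assumptions 1 and 2, a single projected PI loop can operate up to a fold with a fixed gain. With several inputs and $\Theta>0$, a margin $\delta\approx\Theta\sqrt k$ is needed at low gain, and linearization at interior references does not reveal this.

The results require the fold to be located exactly in the input space, and an exact inverse when $p\ge2$. We have not quantified the extra margin that model errors require. For $p\ge2$ and $\Theta=0$, we have shown that $\kappa(\delta)/\delta^2\to\infty$, but we have not determined the order of $\kappa(\delta)$.

## Appendix A. Estimates near the equilibrium manifold

We consider (3.1) with any $U_\delta$, with $u_r\in U_\delta$ and $k$ small. Put $d=x-X(u_I)$ and assume $\|d\|\le\varepsilon_0$. Solutions can be continued as long as this bound holds.

The positive constants $c$, $C$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $k$, $r$ or $\delta$. Differential relations hold almost everywhere. Our invariance arguments use strict inequalities with bounds that are continuous in the state, so the discontinuity of $\Pi$ does not affect them.

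We have $e=r-F(u_I)+O(\|d\|)$, and $r-F(u_I)$ equals $u_r-u_I$ times a scalar $\asymp1$. The properties of $\Pi$ therefore give
$$\dot u_I=k(r-F(u_I))+O(k\|d\|),\qquad\|\dot u_I\|\le k\|e\|,\tag{A.1}$$
$$\tfrac{\mathrm d}{\mathrm dt}\|u_I-u_r\|\le-ck\|u_I-u_r\|+Ck\|d\|.\tag{A.2}$$
With all coefficients evaluated at $u_I$, Taylor's formula yields
$$\dot d=Ad+\tfrac12\partial_x^2f[d,d]-\tau_pkAX'e-X'\dot u_I+O\big(\|d\|^3+k\|e\|(\|d\|+k)\big).$$

For $u_I\in\mathcal O$, write $d=\eta\phi+w$ with $\eta=\psi d$. By (3.2),
$$\dot\eta=-\lambda\eta-\eta^2-\psi X'\dot u_I+O\big(\|d\|^3+\|d\|\|w\|+k\|e\|(\lambda+\|d\|+k)\big).\tag{A.3}$$
Let $\rho_s^2=\int_0^\infty\|e^{A(u_I)t}w\|^2\,\mathrm dt$, so that $\rho_s\asymp\|w\|$. Then
$$\tfrac{\mathrm d}{\mathrm dt}\rho_s^2=-\|w\|^2+O\big(\|w\|(\|d\|^2+k\|e\|)\big).\tag{A.4}$$

Where $\lambda>0$, both $\eta^2+\rho_s^2$ and $\int_0^\infty\|e^{At}d\|^2\,\mathrm dt$ are strict quadratic Lyapunov functions for $A$. We join them by a partition of unity and shrink $\mathcal O$. This gives a quadratic form $\rho^2\asymp\|d\|^2$ that is smooth in $u_I$, equals $\eta^2+\rho_s^2$ on $\mathcal O$, and is a uniformly strict Lyapunov function on $U\setminus\mathcal O$.

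We call a state *critical* if
$$u_I\in\mathcal O,\qquad\|w\|<|\eta|,\qquad\eta<-\tfrac34\lambda(u_I).$$

**Lemma A.1.** *There exist $N_0,C_1,C_2>0$ such that, at non-critical states:*

1. *$\dot\rho<0$ if $\rho\ge N_0\sqrt k$;*
2. *$Y=\rho+C_2\|u_I-u_r\|$ satisfies $\dot Y\le-ckY$ if $\lambda(u_I)\ge C_1k$.*

*In particular, $(X(u_r),u_r)$ is locally exponentially stable if $\lambda(u_r)>C_1k$.*

*Proof.* We claim that, at non-critical states,
$$\dot\rho\le-c(\lambda+\rho)\rho+Ck\|e\|.\tag{A.5}$$
For $u_I\notin\mathcal O$ this follows from the choice of $\rho$. For $u_I\in\mathcal O$, (A.3), (A.4) and Young's inequality give
$$\rho\dot\rho\le-(\lambda+\eta)\eta^2-\tfrac14\|w\|^2+C(\rho^4+k\|e\|\rho).$$
If $\eta\ge-\frac34\lambda$, then $\lambda+\eta\ge(\lambda+|\eta|)/7$. If $\|w\|\ge|\eta|$, then $\|w\|^2\ge c\rho^2$, while the first term is at most $\rho^3$. In both cases (A.5) follows for small $\varepsilon_0$.

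Since $e$ is bounded, (A.5) implies (1). For (2), combine (A.5), (A.2) and $\|e\|\le C(\|u_I-u_r\|+\rho)$, choosing first $C_2$ and then $C_1$ large. Finally, all states near the equilibrium are non-critical if $\lambda(u_r)>0$. ∎

## Appendix B. Proof of Theorem 4.1

Here $\Gamma$ consists of one or both endpoints of $U$. We describe the construction at one fold; it is repeated at the other if necessary. After translations, and a simultaneous change of sign of $u$ and $y$ if needed, the fold is the left endpoint $u=0$, and $F(0)=\mathcal N(0)=0$. Then $r\ge0$, and Lemma 3.2 gives $\xi>0$ and $\mathcal N'(0)=0$, where $\xi=\xi(0)$.

Differentiating $f_0(X,\mathcal N)=0$ twice gives $\psi\,\partial_vf_0\,\mathcal N''(0)=2/\xi^2$. We rescale $v$ so that $\mathcal N''(0)=2$. The row $\psi_0=\xi\psi(0)$ then satisfies
$$\psi_0A(0)=0,\qquad\psi_0X'(0)=1,\qquad\psi_0\,\partial_vf_0=1/\xi.$$

Near $X(0)$ we use the coordinates $x=X(z)+\zeta$, with $z\in\mathbb R$ and $\zeta\in\ker\psi_0$. The restriction of $A(0)$ to $\ker\psi_0$ is Hurwitz, and we let $\sigma$ be a corresponding Lyapunov norm of $\zeta$. Put $u=u_I+\tau_pke$ and $q=\mathcal N(u)-\mathcal N(z)$. Expanding $f_0$ at the equilibrium $(X(z),\mathcal N(z))$ gives
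$$\begin{gathered}\dot z=b(z)q+O(|z|\sigma+\sigma^2+q^2),\\ \dot\sigma\le-c\sigma+C|q|,\qquad e=r-F(z)+O(\sigma),\end{gathered}\tag{B.1}$$
where $b$ is smooth and $b(0)=1/\xi>0$.

We use (B.1) in the region $\mathcal R=\{u_I\le\theta,\ \|d\|\le\theta\}$, with $k\le\theta$. The small parameters are chosen in this order: first $a$ below, then $\theta$, and then $\varepsilon$ and $k_*$. The constants $c$ and $C$ do not depend on them.

*Step 1: An invariant cone.* Put
$$S=z+u_I+\tau_pkr,\qquad\mathcal K=\{z\ge0,\ \sigma\le aS\}.$$
In $\mathcal K\cap\mathcal R$ we have $S=O(\theta)$ and $u=S-z+O(kS)$. Hence $q$ and $\dot z$ are $O(S^2)$. Also $\dot u_I\ge ke\ge-CkS$, so $\dot S\ge-C\theta S$. In particular, $S$ stays positive once it is positive.

Let $S>0$. On the face $z=0$ we have $q\ge S^2/2$, so
$$\dot z\ge cS^2-C(a^2S^2+S^4)>0.$$
On the face $\sigma=aS$,
$$\dot\sigma-a\dot S\le(-ca+C\theta)S<0.$$
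Thus a trajectory cannot leave $\mathcal K$ while it is in $\mathcal R$. The only possible point of $\mathcal K$ with $S=0$ is $(X(0),0)$, and it is covered by continuous dependence on the initial state.

The states in $\mathcal K\cap\mathcal R$ are non-critical. Indeed, $\psi_0d=(1+O(\theta))(z-u_I)$ and $\xi\eta=\psi_0d+O(\theta\|d\|)$. If $\|w\|<|\eta|$, it follows that
$$\xi\eta=(1+O(\theta))(z-u_I)\ge-(1+C\theta)u_I.$$
Since $\xi\lambda(u_I)=(2+O(\theta))u_I$, we get $\eta\ge-\frac34\lambda$.

*Step 2: The transient bound.* We have $|z-u_I|+\sigma\le C\|d\|$ in $\mathcal R$. So there is $\varepsilon'>0$ such that all states with $u_I\le\theta$ and $\|d\|\le\varepsilon'u_I$ lie in $\mathcal K\cap\mathcal R$. Choose $\varepsilon_1\le\min\{\varepsilon'\theta,\varepsilon_0\}$ so small that all states with $\operatorname{dist}(u_I,\Gamma)\ge\theta$ and $\|d\|\le\varepsilon_1$ are non-critical.

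Take $\varepsilon\le\varepsilon'$ and an initial state as in (1). As long as $\|d\|\le\varepsilon_1$, every maximal time interval on which $u_I\le\theta$ begins in $\mathcal K$, so the state is never critical. By Lemma A.1(1),
$$\rho(t)\le\max\{\rho(0),N_0\sqrt k\}.$$
For small $\varepsilon$ and $k_*$ this keeps $\|d\|<\varepsilon_1$ for all time, and it proves the bound in (1).

By (A.2), after reducing $\varepsilon$ and $k_*$ again, we have $|u_I-u_r|\le\theta/4$ for large $t$. If $\operatorname{dist}(u_r,\Gamma)\ge\theta/2$ and $k_*$ is small, Lemma A.1 now gives all the assertions. It remains to treat $0\le u_r<\theta/2$. In this case the trajectory eventually stays in $\mathcal K\cap\mathcal R$.

*Step 3: A Lyapunov function on $\mathcal K\cap\mathcal R$.* Put
$$\tilde z=z-u_r,\qquad\tilde y=F(z)-r,\qquad m=z+u_r,\qquad T=m+u_I,$$
$$Q=\mathcal N(u_I)-\mathcal N(u_r),\qquad D=\mathcal N(z)-\mathcal N(u_r),\qquad\Delta=T\tilde z^2+Q^2+\sigma^2.$$
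Then $|\tilde z|\le m$, $\sigma\le CT$, $T=O(\theta)$, $q=O(T^2)$ and $\tilde y\tilde z\asymp\tilde z^2$. Moreover,
$$D=(1+O(\theta))\,m\tilde z,\qquad Q=(1+O(\theta))(u_I+u_r)(u_I-u_r).$$

The proportional term contributes $\mathcal N(u)-\mathcal N(u_I)=O(kT(|\tilde z|+\sigma))$ to $q$. Since $T|\tilde z|\le C\sqrt{\theta\Delta}$, we get $q=Q+O(\sqrt{\theta\Delta})$. By (B.1),
$$\dot z=b(z)(Q-D)+E,\qquad|E|\le CT(k|\tilde z|+\sqrt\Delta).$$
Consequently,
$$|D|+|E|\le C\sqrt{\theta\Delta},\qquad|\tilde zE|\le C\sqrt\theta\,\Delta.\tag{B.2}$$

Let $\Upsilon(z)=\tilde y\,\big(1-\frac{\tilde z}{4m}\big)$, with $\Upsilon=0$ if $m=0$, and define
$$W_1=\int_{u_r}^z\frac{\Upsilon(z')}{b(z')}\,\mathrm dz'+\frac1k\int_{u_r}^{u_I}\big(\mathcal N(u')-\mathcal N(u_r)\big)\,\mathrm du'.$$
By (2.1), $Q\dot u_I/k\le Qe\le-Q\tilde y+C|Q|\sigma$. Using (B.2), we obtain
$$\dot W_1\le-\tilde yD-\frac{\tilde y\tilde z}{4m}\big(\mathcal N(u_I)-\mathcal N(z)\big)+C|Q|\sigma+C\sqrt\theta\,\Delta.$$
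The first two terms are read as $0$ if $m=0$. We have $\tilde yD\ge\frac78m\tilde y\tilde z$, $\mathcal N(z)\le\frac32m^2$ and $\mathcal N(u_I)\ge\frac12u_I^2$. So the sum of these two terms is at most
$$-\tilde y\tilde z\Big(\frac m2+\frac{u_I^2}{8m}\Big)\le-\tfrac14T\tilde y\tilde z\le-cT\tilde z^2.$$

From (B.1), (B.2) and $|\mathcal N'(u_I)\dot u_I|\le CkT(|\tilde z|+\sigma)$, we also get
$$\tfrac{\mathrm d}{\mathrm dt}\sigma^2\le-c\sigma^2+C|Q|\sigma+C\sqrt\theta\,\Delta,\qquad\tfrac{\mathrm d}{\mathrm dt}(-\tilde zQ)\le-cQ^2+C\sqrt\theta\,\Delta.$$

Put $W=W_1+\sigma^2-C_3\tilde zQ$. Choose $C_3$, independently of $\theta$, large enough to absorb the terms $|Q|\sigma$. For small $\theta$ we then have
$$\dot W\le-c\Delta,\qquad W\asymp\tilde z^2+\sigma^2+k^{-1}(u_I+u_r)(u_I-u_r)^2.$$
The second relation uses $\Upsilon/\tilde y\in[\frac34,\frac54]$ and $Q^2\le C\theta(u_I+u_r)(u_I-u_r)^2$.

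Since $\Delta\ge|\tilde z|^3+c(u_I-u_r)^4+\sigma^2$, the trajectory converges to the equilibrium. This completes the proof of (1). If $u_r>0$, then $\mathcal K\cap\mathcal R$ is a neighbourhood of the equilibrium, and on it $\Delta\ge c'W$, with $c'>0$ depending on $k$ and $r$. This gives exponential stability.

*Step 4: Stability of the fold.* Let $r=u_r=0$, fix $k$, and now put $S=|z|+u_I$. By Step 3, a trajectory that enters $\mathcal K$ near the equilibrium stays near it and converges to it. We must follow the trajectory until it enters $\mathcal K$. We work in a neighbourhood where $S+\sigma$ is much smaller than $k$. There $q$ and $\dot z$ are $O(S^2+\sigma^2)$.

While $\sigma>aS$, (B.1) shows that $\sigma$ decays exponentially, and so does the bound $\sigma/a$ on $S$. Once $\sigma\le aS$, this inequality persists, as in Step 1. It remains to consider $\sigma\le aS$ and $z<0$.

If $u_I\le2|z|$, then $\dot u_I\ge ck|z|$ and $\dot z=O(z^2)$. So $u_I/|z|$ grows at a rate of at least $ck/2$. It reaches $2$ in time $O(1/k)$, during which $|z|$ changes by a factor of at most $2$. It then stays at least $2$ as long as $z<0$.

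If $u_I\ge2|z|$, then $q\ge u_I^2/2$, and (B.1) gives $\dot z\ge cu_I^2$. Also $|\frac{\mathrm d}{\mathrm dt}u_I^2|\le Cku_I^2\le C\dot z$. If this phase begins at time $t_1$, then throughout it
$$u_I^2\le u_I(t_1)^2+C|z(t_1)|,$$
so the state remains small. If $z$ reaches $0$, the state enters $\mathcal K$. Otherwise $u_I^2$ is integrable and has a bounded derivative, so $u_I$, $z$ and $\sigma$ tend to $0$. This proves (2). ∎

## Appendix C. Proof of Theorem 4.4

All trajectories start with $d=0$. We use the scaled variables
$$s=\sqrt k\,t,\qquad\hat\eta=\eta/\sqrt k,\qquad\hat\lambda=\lambda(u_I)/\sqrt k.$$

*Step 1: The limit equation.* Consider a time interval on which $u_I\in\mathcal O$ and $d=O(\sqrt k)$. By (A.4), $w=O(k)$ after one unit of scaled time, and from the beginning if the interval starts at $0$. Where $w=O(k)$ and $\hat\lambda$ is bounded, (A.1) and (A.3) give
$$\frac{\mathrm d\hat\eta}{\mathrm ds}=-\hat\lambda\hat\eta-\hat\eta^2-\alpha(u_I,r)+O(\sqrt k),\qquad\frac{\mathrm d\hat\lambda}{\mathrm ds}=\beta(u_I,r)+O(\sqrt k).\tag{C.1}$$
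Also, $u_I$ changes by $O(\sqrt k)$ in bounded scaled time.

Take sequences $k_j\to0$, $r_j\to r$ and $u_{0j}\to u\in\Gamma$, with $\hat\lambda(0)\to\ell<\infty$. Let $H$ solve (2.2) with $\alpha=\alpha(u,r)$ and $\beta=\beta(u,r)$, and suppose that it exists on $[0,T]$. Then, uniformly on $[0,T]$,
$$\hat\eta\to H,\qquad\hat\lambda\to\ell+\beta s,\qquad w/\sqrt k\to0.\tag{C.2}$$
Indeed, Gronwall's inequality gives (C.2) up to the first time at which $\rho/\sqrt k=\max_{[0,T]}|H|+1$. For large $j$, that time therefore does not occur in $[0,T]$.

*Step 2: Upper bound.* Let $K\Theta^2>1$. Choose $u\in\Gamma$ and $r\in U$ such that
$$\ell:=\beta(u,u_c)/\sqrt K<\Lambda(\alpha(u,r),\beta(u,r)).$$
Take $k=K\delta^2$, the initial value $u+\delta(u_c-u)$ and the reference $r+\delta(u_c-r)$. Then $\hat\lambda(0)\to\ell$ as $\delta\to0$.

Fix a small $a>0$ and a large $N$. By Lemma 2.2(1) and (C.2), for small $\delta$ the trajectory enters
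$$\mathcal E=\{-\eta\ge N\sqrt k,\quad\lambda\le-\eta/4,\quad\rho_s\le-a\eta\}.$$
In $\mathcal E$, as long as $\|d\|\le\varepsilon_0$, we have $\lambda\le C\varepsilon_0$, so $u_I$ stays well inside $\mathcal O$. By (A.3),
$$\dot\eta\le-\eta^2\big(\tfrac34-C\varepsilon_0-Ca-C/N^2\big)\le-\eta^2/2.$$
Next, $\dot\lambda\le Ck\le C\eta^2/N^2<-\dot\eta/4$. On the face $\rho_s=-a\eta$, (A.4) gives $\dot\rho_s<0$ if $\varepsilon_0$ is small compared with $a$.

Thus the trajectory stays in $\mathcal E$ until $\|d\|=\varepsilon_0$, which happens in finite time. So $k$ is unsafe, and $\kappa(\delta)\le K\delta^2$ for small $\delta$. If $\Theta>0$, the same argument with $\delta=0$, $\ell=0$ and $k\to0$ proves the last assertion of the theorem.

*Step 3: Lower bound, initial phase.* Let $0<K<\infty$ and $K\Theta^2<1$. Take any sequences $\delta_j\to0^+$, $0<k_j\le K\delta_j^2$ and $u_{0j},r_j\in U_{\delta_j}$. It suffices to show that, along a subsequence, the trajectories meet the requirements of Definition 3.3. We pass to subsequences freely, and we assume $r_j\to r$.

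We shall use the following fact. If $u_j\in U_{\delta_j}$, $u_j\to u$ and $\lambda(u_j)/\sqrt{k_j}\to\ell<\infty$, then
$$u\in\Gamma\qquad\text{and}\qquad\ell\ge\beta(u,u_c)/\sqrt K>\Lambda(\alpha(u,r),\beta(u,r)).\tag{C.3}$$
To see this, write $u_j=\bar u_j+\delta_j(u_c-\bar u_j)$ with $\bar u_j\in U$. Since $\lambda(\bar u_j)\ge0$, we have $\lambda(u_j)\ge\delta_j(\beta(u,u_c)-o(1))$, and (C.3) follows from (4.2). In particular, $\lambda/\sqrt{k_j}$ is bounded away from $0$ on $U_{\delta_j}$, uniformly for large $j$.

Let $\mathcal B=\{u_I\in\mathcal O,\ \eta\le-\lambda/2\}$. This set contains all critical states. We claim that there is $N\ge N_0$ such that, for each large $T$ and all $j$ large enough depending on $T$,
$$\rho\le N\sqrt k\ \text{ for }s\in[0,T],\qquad\text{and the state at }s=T\text{ is not in }\mathcal B.\tag{C.4}$$

If $\hat\lambda(0)\to\infty$, then $\hat\lambda\to\infty$ uniformly on $[0,T]$. States with $\rho\le2N_0\sqrt k$ are then outside $\mathcal B$, and Lemma A.1(1) gives (C.4) with $N=N_0$.

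Otherwise we may assume that $\hat\lambda(0)\to\ell<\infty$ and that $u_{0j}$ converges. Then (C.3), Lemma 2.2(2) and (C.2) give (C.4) with $N=N_0+\sup|H|+1$.

By a diagonal choice, (C.4) holds with $T=T_j\to\infty$.

*Step 4: Lower bound, remaining time.* Suppose that, for infinitely many $j$, the trajectory meets $\mathcal B$ after $T_j$. Let $s_j$ be the infimum of the scaled times at which it does so. By Lemma A.1(1), $\rho\le N\sqrt k$ on $[0,s_j]$. Since $\lambda\le2\rho$ on $\mathcal B$, we have $\hat\lambda(s_j)\le2N$, so $u_I(s_j)\in\mathcal O$ for large $j$. It follows that $s_j>T_j$, and that $\hat\eta+\hat\lambda/2$ vanishes at $s_j$ and is positive just before.

We may assume that $u_I(s_j)\to u\in\Gamma$ and $\hat\lambda(s_j)\to\ell$. For any fixed $T$, (A.1) shows that $\mathrm d\hat\lambda/\mathrm ds\to\beta(u,r)$ uniformly on $[s_j-T,s_j]$. As $\hat\lambda\ge0$, this gives $T\beta(u,r)\le2N$. Since $T$ is arbitrary and $\beta(u,r)\ge0$, we conclude that $\beta(u,r)=0$.

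Now (C.3) gives $\ell^2/4>\alpha(u,r)$. By (C.1), for large $j$ and almost all $s$ just before $s_j$,
$$\frac{\mathrm d}{\mathrm ds}\Big(\hat\eta+\frac{\hat\lambda}2\Big)\ge\frac{\ell^2}4-\alpha(u,r)-o(1)>0.$$
This contradicts the definition of $s_j$.

Hence, for large $j$, the state is non-critical after $T_j$, and $\|d\|=O(\sqrt{k_j})<\varepsilon_0$ for all time. Moreover $\lambda\ge C_1k_j$ on $U_{\delta_j}$, because $\lambda/\sqrt{k_j}$ is bounded away from $0$ there. Lemma A.1(2) now gives exponential convergence to $(X(r_j),r_j)$. Therefore $\kappa(\delta)\ge K\delta^2$ for small $\delta$, which completes the proof. ∎

## References

P. Ashwin, S. Wieczorek, R. Vitolo and P. Cox. "Tipping points in open systems: bifurcation, noise-induced and rate-dependent examples in the climate system," *Phil. Trans. R. Soc. A*, vol. 370, pp. 1166–1184, 2012.

C. Beekmann and K. Lux-Gottschalk. "Optimal control of saddle node bifurcations," arXiv:2607.10217, 2026.

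M. Bianchi and F. Dörfler. "A stability condition for online feedback optimization without timescale separation," arXiv:2412.10964, 2024.

A. Borisevich. "Tracking through decoupling singularities: a singularity-robust homotopy-continuation extension of feedback linearization," arXiv:2607.10436, 2026.

C. Desoer and C.-A. Lin. "Tracking and disturbance rejection of MIMO nonlinear systems with PI controller," *IEEE TAC*, vol. 30, pp. 861–867, 1985.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 12.

R. Haberman. "Slowly varying jump and transition phenomena associated with algebraic bifurcation problems," *SIAM J. Appl. Math.*, vol. 37, pp. 69–106, 1979.

A. Hauswirth, S. Bolognani, G. Hug and F. Dörfler. "Timescale separation in autonomous optimization," *IEEE TAC*, vol. 66, 2021.

M. Krupa and P. Szmolyan. "Extending slow manifolds near transcritical and pitchfork singularities," *Nonlinearity*, vol. 14, pp. 1473–1491, 2001.

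P. Lorenzetti, Z. Kustanovich, S. Shivratri and G. Weiss. "The equilibrium points and stability of grid-connected synchronverters," *IEEE Trans. Power Systems*, vol. 37, pp. 1184–1197, 2022.

[LW] P. Lorenzetti and G. Weiss. "PI control of stable nonlinear plants using projected dynamical systems," arXiv:2207.08771, 2022.

P. Lorenzetti and G. Weiss. "Saturating PI control of stable nonlinear systems using singular perturbations," *IEEE TAC*, vol. 68, 2023.

A. Nagurney and D. Zhang. *Projected Dynamical Systems and Variational Inequalities with Applications*, Springer, 1995.

P. Ritchie, Ö. Karabacak and J. Sieber. "Inverse-square law between time and amplitude for crossing tipping thresholds," *Proc. R. Soc. A*, vol. 475, 2019.

J. W. Simpson-Porco. "Analysis and synthesis of low-gain integral controllers for nonlinear systems," *IEEE TAC*, vol. 66, 2021a.

J. W. Simpson-Porco. "Low-gain stability of projected integral control for input-constrained discrete-time nonlinear systems," *IEEE Control Systems Letters*, vol. 6, pp. 788–793, 2021b.

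N. Vanspranghe, P. Lorenzetti, L. Paunonen and G. Weiss. "Projected integral control of impedance passive nonlinear systems," arXiv:2506.14267, 2025.
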